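# The Sparsest Networks that Explain a Polytree with Hidden Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A polytree whose hidden nodes satisfy certain degree conditions can be recovered from the independence relations among its visible nodes, and no smaller polytree entails those relations. We ask whether a smaller network exists once the competitors are no longer required to be polytrees. We show that it does not: every directed acyclic graph with hidden nodes that entails the same relations has at least as many edges. The bound uses only relations among two or three variables, and it persists in the presence of feedback. We then give necessary and sufficient local conditions for the polytree to be the only sparsest network. Under these conditions, sparsity alone determines the tree structure and the location of every hidden node. Finally, we show that selection bias can produce a strictly sparser explanation. We give an exact formula for the number of edges saved, which is always less than one third of the total and can come arbitrarily close to that fraction.

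## 1 Introduction

A set of independence relations is compatible with infinitely many causal diagrams once hidden variables are allowed. Methods that locate hidden variables therefore rely on parsimony. For trees and polytrees, parsimony takes the form of degree conditions on the hidden nodes [1, 2, 3]. Sepehr and Materassi [4] identified the conditions under which a latent polytree can be learned from independence relations alone, and presented them as a form of Occam's razor. Their comparison, however, is only with other polytrees. A connected diagram with $n$ visible nodes, $\ell$ hidden nodes and $c$ independent undirected cycles has $n-1+\ell+c$ edges. If a few cycles could do the work of many hidden nodes, the hidden nodes of the polytree would be an artifact of the assumed shape.

Existing results on sparsest diagrams do not settle this point. They concern graphs without hidden nodes [5], mixed graphs from which the hidden nodes have been projected out [6, 7], or linear non-Gaussian models with independent confounders [8]. The closest graphical results deal with marginal independence. It is observed in [9] that a tree on the visible nodes, when one fits, has the fewest edges. The work in [10] characterizes the shared ancestry graphs of polytrees and determines the least number of roots of a network with a given shared ancestry graph. Neither shows that the edges spent on hidden nodes are necessary. The model for our question comes from metric geometry, where Hakimi and Yau [11] proved that a tree realizing a distance matrix is its shortest realization among all graphs.

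This article proves an analogue of their theorem for conditional independence. Let $P$ be a minimal latent polytree.

- **Optimality.** No diagram with hidden nodes that agrees with $P$ on relations among at most three visible variables has fewer edges than $P$, even if feedback is allowed (Theorem 10 and Corollary 11).
- **Uniqueness.** Exactly two local configurations allow a different diagram with equally few edges (Theorem 13). They are absent, for example, if every hidden node has at least three children and degree at least four.
- **Selection.** If selection bias is allowed, the minimum number of edges drops by an explicit quantity $\sigma(P)$. The sharp worst-case ratio between the two minima is $2/3$ (Theorem 15).

All three results are graphical, and no parametric form is assumed.

## 2 Preliminaries, Assumptions and Problem Definition

Fix a set $V$ of at least two visible nodes. We write $|D|$ for the number of edges of a graph $D$, and $D[X]$ for its restriction to a set of nodes $X$. Every node is its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members.

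**Definition 1** (Network and separation). *A network is a finite Directed Acyclic Graph (DAG) on $V$ and any number of hidden nodes. In a network with selection, some hidden sinks are designated as selected, and $S$ is the set of their ancestors. Without selection, $S=\emptyset$. A path is open given $Z$ if its non-colliders are outside $Z$ and each of its colliders is in $S$ or is an ancestor of $Z$. The set $Z$ separates two nodes if no path between them is open given $Z$.*

This is $d$-separation given $Z$ and the selected nodes [12]. Requiring selected nodes to be sinks loses nothing, since edges leaving them could be deleted. We use the same definition for an arbitrary ancestral set $S$, and we disregard isolated hidden nodes.

We also use the standard equivalent formulation with walks. An open path exists if and only if there is an *open walk*: one in which every occurrence of a collider is in $S\cup Z$ and every occurrence of a non-collider is outside $Z$.

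**Definition 2** (Minimal latent polytree [4]). *A latent polytree is a network without selection whose skeleton is a tree. We call a node with at least two parents a junction. The polytree is minimal if*

- *(M1) every hidden node has at least two children;*
- *(M2) every hidden child of a hidden node is a junction;*
- *(M3) both children of a hidden node of degree two are junctions.*

These are conditions (i)–(iii) in the introduction of [4]. From now on $P$ is a minimal latent polytree, and the word junction always refers to $P$. The *pattern* of a polytree is determined by its skeleton and its v-structures.

**Definition 3** (Explanation). *Let $k\in\{1,2,\dots,\infty\}$. A network $D$ is a $k$-explanation of $P$ if, for all distinct $x,y\in V$ and all $Z\subseteq V\setminus\{x,y\}$ of size at most $k$, the set $Z$ separates $x$ and $y$ in $D$ exactly when it does so in $P$.*

An $\infty$-explanation entails the same independence relations on $V$ as $P$. A $1$-explanation need only agree on the tests used by the algorithm of [4].

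We will compare an explanation with $P$ one subtree at a time. The next two definitions describe the subtrees and what is required of their counterparts.

**Definition 4** (Fragment, cell and unit). *A leaf of a subtree of $P$ is marked if it is a junction and its edge in the subtree points into it. A fragment is a subtree with at least one edge in which every leaf is visible or marked, and every interior node is hidden and retains all its edges from $P$. Two leaves of a fragment are linked if the path between them has no collider. A cell is a fragment whose leaves are all visible. A unit is a fragment with no interior junction.*

The cells are the pieces obtained by cutting $P$ at its visible nodes. By (M2), a unit is a single edge or a star. By (M1), every leaf of a fragment is linked to another leaf: move to its neighbor and then descend without going back.

**Definition 5** (Realization). *Fix $k\ge1$. A realization of a fragment $Q$ is a DAG $R$ with an ancestral set $S$, whose nodes include the leaves of $Q$, called terminals, such that*

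- *(R1) terminals that are not linked are separated by $\emptyset$;*
- *(R2) linked terminals are not separated by any set of at most $k$ other terminals;*
- *(R3) marked terminals are sinks and lie outside $S$.*

**Problem Formulation.** Given $P$ and $k$, find the least number of edges of a $k$-explanation, with and without selection. Without selection, decide whether every explanation attaining the minimum has the pattern of $P$.

**Remark 6.** *An explanation must entail the observed independences through its graph. Some requirement of this kind is necessary, because a single hidden parent of all visible nodes, with an unrestricted state space, can generate any distribution.*

## 3 The Sparsest Explanations of a Minimal Latent Polytree

The solution consists of five tasks:

1. Cut an arbitrary explanation into realizations of the cells of $P$;
2. Cut these into realizations of units, accounting for every edge that leaves a hidden junction;
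3. Bound the size of a realization of a unit, and deduce that $P$ is optimal;
4. Determine when the optimum is unique;
5. Determine the optimum under selection.

All proofs are given in the Supplementary Material.

### 3.1 Task 1: Cut the explanation at the visible nodes

A *tag* is an edge from a visible node to a selected node that has no other parent.

**Lemma 7.** *Every $k$-explanation $D$ can be turned into a $k$-explanation $D'$ with $|D'|\le|D|$ that consists of tags and one realization of each cell. These parts share only visible nodes and inherit the set $S$ of $D'$. If $D$ has no selection, then $D'$ has no selection and no additional hidden nodes, and $D'=D$ unless $|D'|<|D|$.*

### 3.2 Task 2: Cut the realizations at the hidden junctions

Let $Q$ be a fragment that is not a unit. By (M2), it has an interior junction $h$ whose children are all leaves. Suppose $h$ has $m$ children and $p$ parents. Let $Q_j$ be the component of $Q-h$ containing the $j$-th parent, together with the edge from that parent to $h$. Then $Q_j$ is a fragment in which $h$ is marked, and $|Q|=m+\sum_j|Q_j|$.

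A realization of $Q$ need not contain any node resembling $h$. The central step of the argument is that it can be split in the same way regardless.

**Lemma 8.** *Every realization $R$ of $Q$ yields realizations $R_j$ of $Q_j$ such that*
$$|R|\ \ge\ m+\sum_{j=1}^p|R_j|.$$
*Apart from their new terminal $h$, the graphs $R_j$ are disjoint subgraphs of $R$ and inherit its set $S$. Every connected component of $R[S]$ that contains a terminal is contained in one of them.*

### 3.3 Task 3: Count the edges

**Lemma 9.** *Let $R$ realize a unit $Q$ with $m$ leaves. Then all terminals lie in one component of $R$, so $|R|\ge m-1$. If $Q$ is a star, then all terminals lie in $S$ in each of the following cases:*

1. *$|R|=m-1$;*
2. *$|R|=m$, and the component of the terminals contains a non-terminal sink belonging to $S$.*

Without selection the first case cannot occur, and the three lemmas combine to give the following.

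**Theorem 10.** *Every $1$-explanation of $P$ without selection has at least $|P|$ edges.*

Thus a polytree with the pattern returned by the algorithm of [4] is sparsest among all DAGs with hidden nodes, and the tests that the algorithm performs already imply this. The conclusion extends to diagrams with feedback, interpreted by $\sigma$-separation [14, 15].

**Corollary 11.** *Let $D$ be a directed graph with hidden nodes, possibly with directed cycles. If its $\sigma$-separations between visible nodes, given at most one visible node, are the separations of $P$, then $|D|\ge|P|$.*

### 3.4 Task 4: Determine when the optimum is unique

**Definition 12** (Loose and firm hidden nodes). *Fix $k\ge1$. A hidden node of $P$ is loose if it satisfies one of the following conditions:*

- *(a) it has degree three, and at most one of its children is a junction;*
- *(b) it is a junction with exactly two children; it has exactly two parents or a child that is not a junction; and, if $k\ge2$, it has a hidden parent.*

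*All other hidden nodes are firm.*

Let $\varphi(P)$ be the number of firm nodes of $P$, and let $\ell(D)$ be the number of hidden nodes of $D$.

**Theorem 13.** *Fix $k\ge 1$ and consider $k$-explanations without selection.*

1. *Every explanation $D$ satisfies $|D|+\ell(D)\ge|P|+\varphi(P)$.*
2. *If $P$ has no loose node, every explanation with $|P|$ edges is a polytree with the pattern of $P$, up to renaming hidden nodes.*
3. *If $P$ has a loose node, there is an explanation with $|P|$ edges and one hidden node fewer than $P$.*

For example, let $h$ have visible parents $x,y$ and visible children $a,b$. For $k=1$ it is loose, because the four edges from $\{x,y\}$ to $\{a,b\}$ give the same test results. That network separates $a$ from $b$ given $\{x,y\}$, and for $k\ge2$ the node $h$ is firm. In general, Definition 12 shows that conditioning sets with more than two nodes never affect uniqueness.

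### 3.5 Task 5: Determine the optimum under selection

Consider the minimal latent polytree with edges
$$v_{i-1}\to h_i,\qquad h_i\to u_i,\qquad h_i\to v_i\qquad(i=1,\dots,n),\tag{1}$$
in which only the $h_i$ are hidden. It has $3n$ edges. Now take the network with edges $v_{i-1}\to v_i\leftarrow u_i$ and one tag at $v_n$. In both networks, two visible nodes are separated exactly when some $v_i$ lying between them in (1) is conditioned on. The second network has only $2n+1$ edges, because one selected node opens all of its colliders. The next definition measures how far this effect can be exploited.

**Definition 14** (Free nodes and saving). *Let $U$ be the set of nodes of $P$ with no junction among their ancestors. A hidden node is free if all its neighbors are in $U$. Let $T$ be the union of all paths in $P[U]$ with both ends free, including paths of length zero. The saving of $P$ is*
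$$\sigma(P)=n_T-e_T-b_T,$$
*where $n_T$ counts the visible nodes of $T$, $e_T$ counts its edges with both ends visible, and $b_T$ counts its hidden nodes that are not free.*

**Theorem 15.** *For every $k\ge1$, the least number of edges of a $k$-explanation of $P$, with selection allowed, is exactly $|P|-\sigma(P)$. Moreover, $0\le\sigma(P)<|P|/3$, and $\sigma(P)>0$ if and only if some component of $P[U]$ contains two free nodes.*

For the polytree (1) we have $\sigma(P)=n-1$, so the constant $1/3$ is best possible.

## 4 Conclusions and Discussion

When the independence relations are those of a latent polytree, the minimal polytree is a sparsest explanation among all causal diagrams without selection. If its hidden nodes are firm, it is the only sparsest acyclic explanation up to its pattern, so the tree shape is a consequence of parsimony. Selection bias can lower the number of edges, but only by removing free nodes, which lie upstream of every junction.

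Two questions remain. Our result on feedback concerns $\sigma$-separation, and we have not treated $d$-separation in cyclic graphs. We also do not know whether Theorem 10 has a counterpart for linear Gaussian models in which the competitor may create independences by cancellation.

# Supplementary Material

"Open" without qualification means open given $\emptyset$. We use the following form of the local Markov property.

**(LM)** *If $w\notin S$ and $y$ is neither a parent nor a descendant of $w$, then the parents of $w$ separate $w$ from $y$.*

Indeed, a walk from $w$ to $y$ that is open given the parents cannot start toward a parent. If it starts toward a child, it remains directed, because no descendant of $w$ is in $S$ or is a parent of $w$.

## 5.1 Task 1: Proof of Lemma 7

Apply the following operations for as long as possible.

- Delete an unselected hidden sink.
- Contract an unselected hidden node with exactly one child into that child.
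- Take a component $K$ of the graph induced by the hidden nodes in $S$, other than the head of a tag. If $K$ has no outside neighbor, delete it. If its only outside neighbor is a visible node $v$, delete it, and add a tag at $v$ if $v$ had a child in $K$.

The first two are standard marginalizations and preserve separation among the remaining nodes (see [13]). The third preserves $S$ outside $K$, and no path between visible nodes enters $K$. Each operation removes an edge or an isolated node, so the process ends in a $k$-explanation $D'$. Set its tags aside.

For a hidden node $g\notin S$, let $C(g)$ be the set of visible nodes reached from $g$ by directed paths with hidden interior. Descending through hidden nodes as far as possible leads to a node with at least two children, all visible. Hence $C(g)$ has at least two elements.

For a hidden node $g\in S$, with component $K$ as above, let $C(g)$ consist of the visible neighbors of $K$ and the sets $C(g')$ of the hidden children $g'\notin S$ of $K$. This set also has at least two elements, since the third operation no longer applies.

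Add to $C(g)$ at most one visible parent of $g$. Any two nodes of the resulting set are joined by a walk with hidden interior and all colliders in $S$. No set of visible nodes separates them. Since $k\ge1$, they are linked leaves of a common cell of $P$.

The cells are glued along a tree, so a set of at least two nodes that pairwise share a cell lies in a unique cell. Assign $g$ to the cell containing $C(g)$. This cell contains every visible neighbor of $g$. Adjacent hidden nodes have nested sets $C(\cdot)$ and are assigned to the same cell. The ends of an edge between visible nodes also share a cell.

This divides $D'$, apart from its tags, into subgraphs $D_B$, one for each cell $B$, glued as the cells are. A path with both ends in $D_B$ stays in $D_B$. Thus the separations among the leaves of $B$ are the same in $D_B$ as in $D'$, which gives (R1) and (R2).

For (R3), let $v$ be marked in $B$. Another cell $B'$ has an edge into $v$. Choose a leaf $y$ of $B'$ linked to $v$, so that $D'$ has an open walk from $y$ to $v$. In $P$, the empty set separates $y$ from every leaf $x\ne v$ of $B$.

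If $v\in S$, the walk can be continued by an open walk to a leaf $x$ of $B$ linked to $v$. If $v\notin S$ and $v$ has a child in $D_B$, it can be continued by a directed path to a leaf $x\ne v$ of $B$. Both continuations are open, a contradiction. ∎

## 5.2 Task 2: Proof of Lemma 8

Let $W$ be the set of children of $h$, and let $V_j$ be the set of leaves of $Q_j$ other than $h$. Nodes in different sets $V_j$ are not linked. A node of $V_j$ is linked to any given member of $W$ exactly when it is linked to $h$ in $Q_j$. Choose such a node $y_j\in V_j$ for each $j$.

**A partition of $R$.** We classify nodes by their terminal descendants, as is done for roots in [10]. For $u\notin S$, let $\Gamma(u)$ be the set of terminals descending from $u$. For $u\in S$, let it be the set of terminals descending from the component of $u$ in $R[S]$.

Any two members of $\Gamma(u)$ are joined by an open walk, so they are linked by (R1). An edge $u\to u'$ implies $\Gamma(u)\supseteq\Gamma(u')$. Define
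$$N_j=\{u:\Gamma(u)\cap V_j\ne\emptyset\},$$
and let $F$ be the set of remaining nodes.

The sets $N_j$ are disjoint and ancestral, and $V_j\subseteq N_j$. Consequently, no edge joins two of them, and $F$ is closed under taking descendants. Each component of $R[S]$ lies within one class of the partition.

We claim that $W\subseteq F\setminus S$. If $w\in W$ were in $S$, open walks from $y_1$ and $y_2$ to $w$ would combine into an open walk. If $w\notin S$ were in $N_j$, an open walk from $y_i$ to $w$, with $i\ne j$, could be continued by a directed path to $V_j$. Both contradict (R1). In particular, every component of $R[S]$ containing a terminal lies in some $N_j$.

We record three consequences.

**(A)** *Let $Z\subseteq V_j$. If a walk starts in $N_j$ and is open given $Z$, then after leaving $N_j$ it follows a directed path in $F$.*

The walk leaves by an edge $u\to f$ with $f\in F$. We have $f\notin S$, since otherwise $u$ and $f$ would share a component of $R[S]$. No descendant of $f$ is in $S\cup Z$, so no further collider is possible.

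**(B)** *For each $w\in W$ and each $j$, a directed path leads from $N_j$ to $w$ with all nodes after the first in $F$.*

This follows by applying (A) to an open walk from $y_j$ to $w$.

**(C)** *If $w\in W$ has exactly one parent $u$, then $u$ is a non-terminal in $F$ and has a parent.*

By (B) for $j=1,2$, the node $u$ is in $F$ and has a parent. By (LM), it separates $w$ from $y_1$, so by (R2) it is not a terminal.

**The realizations $R_j$.** Choose $z\in W$ with no other ancestor in $W$, and let $A$ be the set of ancestors of $z$ in $F$. Form $R_j$ from $R[N_j]$ by adding a sink $h$, with an edge $u\to h$ whenever $u\in N_j$ has a child in $A$. Give it the ancestral set $S\cap N_j$.

Condition (R3) is immediate. An open path in $R_j$ can contain $h$ only as an endpoint. It therefore lifts to an open path in $R$, with $z$ in place of $h$, which proves (R1).

For (R2), take linked terminals $x,y$ of $R_j$ with $x\in V_j$, and a set $Z$ of at most $k$ other terminals. In $R$ there is a walk, open given $Z\setminus\{h\}$, from $x$ to $y$, or to $z$ if $y=h$. If $y\ne h$, then by (A) it stays in $N_j$. If $y=h$, it stays in $N_j$ until it steps into $A$, and we redirect that step to $h$. Either way we obtain a walk in $R_j$ that is open given $Z$.

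**The count.** Call an edge of $R$ *internal* if its head is in $F\setminus A$ or both its ends are in $A$. Every edge with tail in $F$ is internal. Every other edge that is not internal lies within some $N_j$ or goes from some $N_j$ to $A$. Hence
$$|R|\ \ge\ \#\{\text{internal edges}\}+\sum_j|R_j|.\tag{2}$$

The $m-1$ nodes of $W\setminus\{z\}$ lie in $F\setminus A$, and each has an incoming edge by (B). If one of them has two parents, there are at least $m$ internal edges.

Otherwise, take one of them and let $u$ be its parent, as in (C). If $u\notin A$, an edge into $u$ is a further internal edge. If $u\in A$, the first edge of a directed path from $u$ to $z$ is one. In every case there are at least $m$ internal edges. ∎

## 5.3 Task 3: Counting the edges

### 5.3.1 Proof of Lemma 9

The leaves of a unit are pairwise linked, so they lie in one component of $R$. Let $Q$ be a star. In both cases of the lemma, counting nodes shows that $R$ is a tree. By (R2), a terminal interior to a path between two terminals is a collider on that path and belongs to $S$.

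In case 1 all nodes are terminals. We have $m\ge3$, since for $m=2$ both terminals would be sinks by (M3) and (R3). Every interior node of $R$ is then a sink in $S$, and every leaf is a parent of such a node. So all terminals lie in $S$.

In case 2 the given sink $s$ is the only non-terminal. If $s$ is a leaf, deleting it gives a realization to which case 1 applies. Otherwise all leaves are terminals, so all interior nodes are sinks. Two sinks cannot be adjacent, so $s$ is the only interior node. Every terminal is a parent of $s$ and lies in $S$. ∎

### 5.3.2 Proof of Theorem 10

Here $S=\emptyset$. Lemma 9 gives $|R|\ge|Q|$ for every realization of a unit. Lemma 8 extends this to all fragments by induction on $|Q|$. Sum over the cells using Lemma 7. ∎

### 5.3.3 Proof of Corollary 11

We use the following result [14, 15]: $\sigma$-separation in a directed graph coincides with $m$-separation in its acyclification. In the acyclification, the parents of a node are the outside parents of its strongly connected component, and any two nodes of the same component are joined by a bidirected edge.

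For each strongly connected component $K$ with at least two nodes, delete the edges inside $K$. There are at least as many of these as nodes of $K$. Add a new hidden parent of all nodes of $K$, and redirect to it the edges entering $K$. Delete any self-loops.

The result is a DAG with at most $|D|$ edges. Projecting out the new nodes gives the acyclification, and latent projection preserves separation. The DAG is therefore a $1$-explanation, and Theorem 10 applies. ∎

## 5.4 Task 4: Proof of Theorem 13

Throughout this subsection $S=\emptyset$. We first examine realizations that provide no non-terminal for a hidden node of $P$.

**Lemma 16.**

1. *If a star unit $Q$ has a realization with $|Q|$ edges and no non-terminal, its center is loose.*
2. *In the notation of Section 5.2, suppose that $F=W$ and that there are exactly $m$ internal edges. Then $h$ is loose, or some $Q_j$ is a single edge and $R_j$ contains a non-terminal.*

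*Proof.* For part 1, let $Q$ have $m$ leaves. By (M3) and (R3), $m\ge3$. Order the terminals topologically. By (LM) and (R2), the second has a parent and each later one has at least two. Thus $m\ge2m-3$, so $m=3$ and the realization is a triangle. It has only one sink, so at most one leaf is marked. This is condition (a).

For part 2, fact (C) shows that each node of $W\setminus\{z\}$ has at least two parents. Thus $m\ge2(m-1)$, so $W=\{z,w\}$ and $w$ has exactly two parents. If $z$ is one of them, then $z$ is not a junction, by (R3). Otherwise $p=2$, by (B). Condition (b) therefore holds unless $k\ge2$ and all parents of $h$ are visible.

In that remaining case every $Q_j$ is a single edge. If $z$ is not a parent of $w$, the parents of $w$ separate it from $z$. If $z$ is a parent, they separate $w$ from $y_i$, where $N_i$ contains no parent of $w$. By (R2), some parent of $w$ is a non-terminal, and it lies in some $N_j$. ∎

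### 5.4.1 The inequality

Let $\ell(R)$ count the non-terminals of $R$, and let $\varphi(Q)$ count the firm interior nodes of $Q$. We show by induction that $|R|+\ell(R)\ge|Q|+\varphi(Q)$. For units this follows from Lemmas 9 and 16.

For other fragments, sum the inequalities for the $R_j$ and use (2). If $h$ is firm, we need to gain one more. By Lemma 16, there is a non-terminal in $F$, an additional internal edge, or a non-terminal in some $R_j$ that realizes a single edge. Each of these supplies the gain. Lemma 7 now gives part 1 of the theorem.

### 5.4.2 Uniqueness in the absence of loose nodes

Suppose that $Q$ has no loose interior node and that $|R|=|Q|$. We show by induction that $R$ has the skeleton and v-structures of $Q$. Every non-terminal has at least two children, since otherwise deleting or contracting it would give a realization with fewer than $|Q|$ edges.

The claim is immediate for a single edge. If $Q$ is a star unit, Lemma 16 shows that $R$ has a non-terminal. Every non-terminal has a terminal descendant, so $R$ is connected, and hence is a tree with exactly one non-terminal. By (R2), no terminal is interior. Thus $R$ is a star, and by (R2) again its center has at most one parent.

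Otherwise, use the notation of Section 5.2. Equality holds in (2), there are exactly $m$ internal edges, and $|R_j|=|Q_j|$ for every $j$. By induction, $R_j$ has the skeleton and v-structures of $Q_j$. Equality in (2) then means that exactly one edge goes from each $N_j$ to $A$. By Lemma 16, $F$ contains a non-terminal.

Choose one incoming edge at each node of $W\setminus\{z\}$, and let $e$ be the one remaining internal edge. There are three possibilities.

- *The edge $e$ enters some $w_0\in W\setminus\{z\}$.* Then $A=\{z\}$. A non-terminal in $F$ has no parent and has at least two children, all in $W\setminus\{z\}$. One of them differs from $w_0$, which contradicts (C).

- *The edge $e$ enters a non-terminal $g\in F\setminus A$.* Again $A=\{z\}$, so $g$ is the only non-terminal in $F$ with a parent. By (C), it is the parent of every $w\in W\setminus\{z\}$. By (B), the tail of $e$ lies in $F$ and has a parent, so it must be $z$. Every path from $y_1$ to such a node $w$ uses $z\to g$ and is blocked by $z$. This contradicts (R2).

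- *Both ends of $e$ are in $A$.* Then $A=\{g,z\}$ for a non-terminal $g$. By (C), $g$ is also the only parent of every other node of $W$. No internal edges remain, so $F=W\cup\{g\}$. By (B), the single edge from each $N_j$ to $A$ enters $g$.

Only the last possibility can occur, and in it $g$ takes exactly the place of $h$. This completes the induction.

By Lemma 7, an explanation with $|P|$ edges has the skeleton of $P$ and the same v-structures at hidden nodes. Consider two edges meeting at a visible node $v$, and choose leaves $x,x'$ linked to $v$ in the two corresponding cells. In both networks, $\emptyset$ separates $x$ and $x'$ exactly when the two edges collide at $v$. So these v-structures agree too, which proves part 2.

### 5.4.3 Removing a loose node

Let $h$ be loose. If it is a root satisfying (a), first reverse its edge to a child that is not a junction. This preserves the pattern, and hence all separations.

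We may now assume that $h$ has parents $u_1,\dots,u_p$ and two children $z,w$, where either $z$ has no other parent or $p=2$. If $p\ge2$ and $k\ge2$, choose $u_1$ hidden. Delete $h$ and insert the following edges:

- if $z$ has no other parent: $u_i\to z$ for all $i$, together with $z\to w$ and $u_1\to w$;
- otherwise: all four edges from $\{u_1,u_2\}$ to $\{z,w\}$.

The result is acyclic and has $|P|$ edges. Every remaining node keeps its visible descendants, except that in the first construction $z$ acquires those of $h$. In that construction, $z$ can be a collider only between two new edges. So paths that avoid $h$ and the new edges keep their status.

Fix $Z$ of size at most $k$, and take a path of the polytree through $h$ that is open given $Z$. In the first construction, replace its passage through $h$ as follows.

| Passage | Replacement |
|---|---|
| $u_i\to h\leftarrow u_j$ | $u_i\to z\leftarrow u_j$ |
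| $u_i\to h\to z$ | $u_i\to z$ |
| $z\leftarrow h\to w$ | $z\to w$ |
| $u_1\to h\to w$ | $u_1\to w$ |
| $u_i\to h\to w$, with $i\ne1$ and $z\notin Z$ | $u_i\to z\to w$ |
| $u_i\to h\to w$, with $i\ne1$ and $z\in Z$ | $u_i\to z\leftarrow u_1\to w$ |

In the last row $u_1\notin Z$, because $u_1$ is hidden or $Z=\{z\}$.

In the second construction, join a parent to a child directly. Join the two parents through a child that is an ancestor of $Z$, and join the two children through a parent outside $Z$. In each case the new path is open given $Z$.

Conversely, take a path of the new network that is open given $Z$ and uses new edges. They form a single segment between two former neighbors of $h$. Replace this segment by the passage through $h$, which does not change the collider status of its ends. If both ends are parents of $h$, the segment contained a collider $z$ or $w$ that is an ancestor of $Z$, so $h$ is an ancestor of $Z$ in the polytree. The resulting path is therefore open given $Z$. This proves part 3. ∎

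## 5.5 Task 5: Proof of Theorem 15

The set $U$ is ancestral, and each of its nodes has at most one parent. By (M2), no two hidden nodes of $U$ are adjacent. A free node belongs to $U$, has only visible neighbors, and has degree at least three by (M3). We call its star a *free star*.

A *$T$-unit* is the star of a hidden node of $T$, or an edge of $T$ between visible nodes. Let $t$ be the number of $T$-units and $f$ the number of free nodes. Then $t=f+b_T+e_T$, so
$$\sigma(P)=f-(t-n_T).\tag{3}$$

### 5.5.1 Construction

Root each component of $T$ at a free node. The leaves of $T$ are free, so each visible node $v$ of $T$ belongs to a $T$-unit on its side away from the root. Choose one such unit and call $v$ its *head*. Exactly $n_T$ units receive a head, and the stars of the roots receive none.

Modify $P$ as follows.

- Direct an edge unit with a head toward its head.
- Replace an edge unit $x-y$ without a head by $x\to s\leftarrow y$, where $s$ is new and selected.
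- In a star with a head, direct the edge from the center to the head. Direct the edges from its other leaves in $U$ toward the center.
- In a star without a head, direct the edges from all its leaves in $U$ toward the center. Select the center if it is free, and otherwise give it a new selected child.
- In each component of $P[U]$ that meets $T$, direct all remaining edges away from $T$.

Every visible node of $U$, and every hidden node of $U$ outside $T$, still has at most one parent. Every node of $T$ now lies in $S$, as one sees by following heads toward the root until a unit without a head is reached. Hence a node of $U$ blocks a path exactly when it is conditioned on, just as in $P$. The new selected nodes block no path.

Nodes outside $U$ keep their incident edges and their descendants, and they lie outside $S$. The new network is therefore an $\infty$-explanation.

Finally, contract the center of each free star with a head into that head, which is its only child. We have added one edge for each $T$-unit that is not a free star and has no head. We have removed one for each free star with a head. The net change is $(t-f)-n_T=-\sigma(P)$.

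### 5.5.2 Lower bound

Let $D$ be a $1$-explanation in the form given by Lemma 7. Apply Lemma 8 repeatedly, obtaining realizations $R_Q$ of edge-disjoint units $Q$. These include all the $T$-units.

**Every visible node in $S$ belongs to $U$.** Suppose that a visible node $v$ descends from a junction. In the branches of two parents of that junction, choose visible nodes $x,x'$ joined to it by paths without colliders. This is possible by (M1). The empty set separates $x$ from $x'$, and separates neither from $v$. If $v$ were in $S$, the two open walks to $v$ would combine into an open walk in $D$, a contradiction.

Together with (R3), this shows that a star whose terminals all lie in $S$ is free. Define $\pi(Q)=|Q|-1$ for free stars and $\pi(Q)=|Q|$ for all other units. Lemma 9 gives $|R_Q|\ge\pi(Q)$. Call $Q$ *overpaid* if this inequality is strict. If $q$ is the total number of tags and overpaid units, then
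$$|D|\ \ge\ |P|-f+q.$$
By (3), it suffices to prove $t\le n_T+q$. We do this by assigning to each $T$-unit a different object, which is a visible node of $T$, a tag, or an overpaid unit. Two observations are needed.

**Paths to selected nodes.** A directed path from a visible node to a selected node lies in $S$. By the last assertion of Lemma 8, each of its edges is a tag or survives in some $R_Q$, in the component of the terminals.

If the path ends in $R_Q$, then $Q$ is overpaid. Indeed, $R_Q$ then has at least as many edges as terminals. This exceeds $\pi(Q)$ for a single edge or a free star, and for any other star equality is excluded by case 2 of Lemma 9. Thus every such path ends in a tag or in an overpaid unit.

**Entering a node.** Say that $Q$ *enters* a visible node $v$ if $R_Q$ has an open path from another visible node to $v$ whose last edge points into $v$. Such a path avoids the terminals added in Lemma 8, so it is a path of $D$.

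No node $v\in U$ is entered by two units. Otherwise the two paths would form a walk that is open given $\{v\}$. In $P$, however, $v$ is a non-collider between their starting points and separates them.

**The assignment.** If a $T$-unit is overpaid, assign it to itself. Otherwise, if it enters a visible node of $T$, assign it to one such node. So far the assignment is injective.

Let $Q$ be a remaining $T$-unit. We claim that $R_Q$ has an edge from a visible node $x$ to a node of $S$. If $Q$ is a free star, this follows from case 1 of Lemma 9. Otherwise $Q$ contains two visible nodes of $T$, and we take an open path between them in $R_Q$. Since $Q$ enters neither node, the path has no arrowhead at either end. Its first edge therefore leads along a directed segment to a collider in $S$, which proves the claim.

Extend this edge to a directed path $\gamma$ ending at a selected node. Since $Q$ is not overpaid, $\gamma$ leaves $R_Q$ at a visible node $v\ne x$. Then $Q$ enters $v$, so $v$ lies in $U$ but not in $T$. In particular $Q$ is a star. Let $Y$ be the component of $v$ in $P[U]-T$. Within $P[U]$, it is attached to $T$ by exactly one edge, which joins $v$ to the center of $Q$. Thus $Y$ determines $Q$.

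The units are glued along a tree, so $\gamma$ does not return to $R_Q$. All its visible nodes are in $U$, and consecutive ones belong to a common unit. The nodes of any unit that lie in $U$ form a connected subgraph of $P[U]$. It follows that $\gamma$ ends in a tag at a node of $Y$, or in an overpaid unit whose nodes in $U$ form a nonempty subset of $Y$.

Assign $Q$ to this tag or unit. It is not a $T$-unit, and it determines $Y$ and hence $Q$. The whole assignment is therefore injective, and $|D|\ge|P|-\sigma(P)$.

### 5.5.3 The size of the saving

Expression (3) is additive over the components of $T$. In one component, the incidence graph of $T$-units and visible nodes is a tree. Counting its edges gives, for that component,
$$t-n_T=1+\sum_{v\text{ visible}}\bigl(\deg_T(v)-2\bigr)\ \ge\ 1.$$

A component consisting of one free node contributes zero to $\sigma(P)$. Any other component has at least $2+\sum_{v\text{ visible}}(\deg_T(v)-2)$ leaves, all of them free, so it contributes at least one. This proves that $\sigma(P)\ge0$, and it gives the stated criterion for $\sigma(P)>0$.

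If $f=0$, then $\sigma(P)=0$. Otherwise $\sigma(P)\le f-1$. The free stars are edge-disjoint and have at least three edges each, so $3f\le|P|$. Hence $\sigma(P)<|P|/3$. ∎
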